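# The Limits of Large Batches in Test-Time Adaptation: A Sharp Floor on Recovery Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds on the recovery complexity of test-time adaptation (TTA) are inversely proportional to the batch size. We determine how far this speed-up can go. Recovery time has a floor that persists with exact proxy gradients, perfect proxy-task alignment and a well-conditioned task loss. For a $\lambda$-strongly convex proxy and target excess risk $\epsilon$, the floor is $\min\{\lambda^{-1/2},\epsilon^{-1/9}\}$ up to logarithmic factors. For a general proxy, the minimax recovery complexity at gradient variance $\bar\sigma^2$ is $\Theta(\bar\sigma^2/\epsilon+\epsilon^{-1/3})$, and the second term becomes $\epsilon^{-1/2}$ for deterministic algorithms. The lower bounds come from one construction, which hides an integration problem in the set of task minimizers. The same exponents determine how often shifts can occur in a learnable stream.

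## 1 Introduction

Test-time adaptation updates a deployed model by descending an unsupervised proxy loss (Sun et al., 2020; Wang et al., 2021). Zhou et al. (2026) measure its success by *recovery complexity*, the number of steps after a shift until the excess task risk stays below $\epsilon$. For a perfectly aligned proxy, they prove lower and upper bounds of order $\sigma^2C_\phi/(B\epsilon)$, up to a logarithm. Here $B$ is the batch size, $\sigma^2$ is the gradient variance and $C_\phi$ accounts for temporal correlation. They conclude that plain proxy-gradient descent is nearly optimal.

Two questions remain.

(i) Their upper bound assumes $\sigma^2C_\phi/B\ge G^2$, where $G$ bounds the gradient norm. A single sample already has variance at most $G^2$, so this excludes the regime in which batching helps. Without the assumption, their argument gives $\tilde O((\sigma^2C_\phi/B+G^2)/\epsilon)$, while their lower bound vanishes as $B\to\infty$.

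(ii) Their proof uses strong convexity of the proxy only to bound the initial risk. This matters because proxies such as entropy are not strongly convex. Can fast large-batch recovery also follow from alignment alone?

In this work, we show that it cannot, and we find the rates that are attainable. Alignment makes the set of task minimizers attract the proxy's gradient flow, but it allows the flow to keep moving *along* that set. The position of the set then depends on an integral over the past of the flow. An algorithm must either reach a point where the flow is slow or compute this integral accurately. Table 1 gives the resulting costs.

**Table 1.** Recovery complexity with exact gradients. The earlier bounds are discussed in Section 5.2.

| Proxy | Earlier upper bound | This paper |
|---|---|---|
| $\lambda$-strongly convex, $\lambda\ge0$ | $\tilde O(\min\{\lambda^{-1/2},\epsilon^{-1/4}\})$ | $\tilde\Theta(\min\{\lambda^{-1/2},\epsilon^{-1/9}\})$ |
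| $\nu$-weakly convex, small $\nu>0$ | $O(\epsilon^{-1})$ | $\Omega(\epsilon^{-1/4})$ and $\epsilon^{-1/4-O(\nu)}$ |
| General, randomized algorithms | $\tilde O(\epsilon^{-1})$ | $\Theta(\epsilon^{-1/3})$ |
| General, deterministic algorithms | $\tilde O(\epsilon^{-1})$ | $\Theta(\epsilon^{-1/2})$ |

Our contributions are the following.

1. We prove polynomial lower bounds on recovery complexity that hold for every batch size and every randomized algorithm.
2. We give matching algorithms for convex and general proxies. The convex algorithm searches for a point where the flow is both slow and nearly uniform.
3. We deduce the critical spacing of shifts for $(\epsilon,\rho)$-learnability with exact gradients.

## 2 Problem Formulation

In this section, we state the assumptions, the proxy classes and the oracle model.

### 2.1 Task and Proxy Losses

A shift occurs at time $1$, when the parameter is $\theta_1=0$. The post-shift task and proxy losses are $\ell,\psi:\mathbb R^d\to\mathbb R$.

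**Assumption 2.1 (Regularity and Perfect Alignment).** Both losses are $L$-smooth. The task loss has minimum $0$, satisfies $\ell(\theta_1)\le1$, and obeys the Polyak–Łojasiewicz (PL) inequality $\|\nabla\ell\|^2\ge2\mu\ell$. Moreover,
$$\langle\nabla\psi,\nabla\ell\rangle\ge\alpha\|\nabla\ell\|^2 .$$

This is the $(\alpha,\zeta)$-alignment of Zhou et al. with $\zeta=0$. Let $\Phi_t$ be the flow of $-\nabla\psi$ and put $\gamma=\alpha\mu$. Cauchy–Schwarz and the chain rule give
$$\ell(\theta)\le\frac{\|\nabla\psi(\theta)\|^2}{2\mu\alpha^2},\qquad \ell(\Phi_t\theta)\le e^{-2\gamma t}\ell(\theta).\tag{1}$$
Every proxy minimizer therefore has task risk $0$. The excess risk over the proxy-optimal competitor is $\ell(\theta)$, and we use this quantity also when $\psi$ has no minimizer.

**Definition 2.2 (Proxy Classes).** Among pairs satisfying Assumption 2.1, in any dimension:

- $\mathcal C_\lambda$, for $0\le\lambda\le1$, contains those where $\psi$ is $\lambda$-strongly convex and has a minimizer of norm less than $r$.
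- $\mathcal W_\nu$, for $\nu>0$, contains those where $\psi+\frac\nu2\|\cdot\|^2$ is convex and $\psi$ has a global minimizer of norm less than $r$.
- $\mathcal G$ contains those where $\|\nabla\psi\|\le G$ at every minimizer of $\ell$.

Throughout, $\alpha\in(0,1/4]$, $\mu\in(0,1/2]$ and $\delta\in(0,1/2)$ are fixed. So are $L$, $G$ and $r$, which exceed a suitable absolute constant. Asymptotic notation hides these parameters, and a tilde also hides powers of $\log(1/\epsilon)$.

### 2.2 Oracle Model

At time $t$, the algorithm deploys $\theta_t$ and receives an estimate of $\nabla\psi(\theta_t)$. As in Zhou et al., the estimate is conditionally unbiased with variance at most $\bar\sigma^2=\sigma^2C_\phi/B$.

**Definition 2.3 (Recovery Complexity and Its Floor).** The recovery complexity of an algorithm on an instance is
$$\tau=\inf\Big\{t\ge1:\ \sup_{u\ge t}\mathbb P(\ell(\theta_u)>\epsilon)\le\delta\Big\}.$$
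Its minimax value over a class $\mathcal F$ and all admissible oracles is $\tau^*(\mathcal F)$. The *floor* $\tau^*_\infty(\mathcal F)$ is this value for $\bar\sigma=0$.

An exact oracle is admissible for every $B$, so $\tau^*\ge\tau^*_\infty$.

## 3 The Floor on Recovery Complexity

### 3.1 Problem-Level Lower Bounds

**Theorem 3.1 (Minimax Lower Bounds).** For all small $\epsilon$ and every $\bar\sigma\ge0$:

(a) $\tau^*(\mathcal C_\lambda)=\Omega\big(\bar\sigma^2/\epsilon+\min\{\lambda^{-1/2},\epsilon^{-1/9}\}\big)$, uniformly in $\lambda$.

(b) $\tau^*(\mathcal W_\nu)=\Omega\big(\bar\sigma^2/\epsilon+\epsilon^{-1/4}\big)$ for each fixed $\nu>0$.

(c) $\tau^*(\mathcal G)=\Omega\big(\bar\sigma^2/\epsilon+\epsilon^{-1/3}\big)$, and deterministic algorithms need $\Omega\big(\bar\sigma^2/\epsilon+\epsilon^{-1/2}\big)$ steps. Both bounds hold in dimension at most two.

**Remark 3.2 (Relation to the Original Assumptions).** The hard pairs in (a) are strongly convex. They satisfy the loss assumptions of Zhou et al. once the common modulus in that paper is taken to be the smaller of the two moduli. Appendix C realizes them as test streams. There is no conflict with their theorems, which treat the modulus as a constant. Part (a) shows that a proxy with modulus of order $\epsilon^{2/9}$ is already as hard as a merely convex one, up to logarithms.

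**Remark 3.3 (The Cost of Proxy Supervision).** With exact gradients of $\ell$, gradient descent solves all these instances in $O(\log(1/\epsilon))$ steps. By (1), the proxy flow also recovers in time $O(\log(1/\epsilon))$. The polynomial cost comes from observing that flow at finitely many points.

### 3.2 Algorithm-Level Upper Bounds

Our algorithms use a known randomized integrator (Stengle, 1990; Kruse & Wu, 2017).

**Definition 3.4 (Randomized Midpoint Step).** Let $\hat g$ denote the oracle's answer. Given $\theta$ and a step size $\eta$, draw $U$ uniformly from $[0,1]$ and set
$$\theta'=\theta-U\eta\,\hat g(\theta),\qquad \theta^+=\theta-\eta\,\hat g(\theta').$$
This takes two time steps, in which $\theta$ and $\theta'$ are deployed.

**Theorem 3.5 (Upper Bounds).**

(a) $\tau^*_\infty(\mathcal C_\lambda)=\tilde O\big(\min\{\lambda^{-1/2},\epsilon^{-1/9}\}\big)$.

(b) $\tau^*_\infty(\mathcal W_\nu)=\tilde O\big(\epsilon^{-1/(4-6\nu/\gamma)}\big)$ for $\nu\le\gamma/6$.

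(c) On $\mathcal G$, randomized midpoint steps of decreasing size give $\tau=O(\bar\sigma^2/\epsilon+\epsilon^{-1/3})$. Plain proxy-gradient steps of the same sizes give $\tau=O(\bar\sigma^2/\epsilon+\epsilon^{-1/2})$.

**Remark 3.6 (Origin of the Exponent $1/9$).** With $N$ queries to a convex proxy, one can reach a point where the flow has speed $N^{-2}$. We show that one can also make its root-mean-square acceleration about $N^{-3}$. Randomized integration gains another factor $N^{-3/2}$. The distance to the task minimizers is then $N^{-9/2}$, and the risk is $N^{-9}$.

**Remark 3.7 (Critical Batch Size).** On $\mathcal G$, larger batches stop helping at $B\asymp\sigma^2C_\phi\,\epsilon^{-2/3}$. For deterministic algorithms they stop helping at $B\asymp\sigma^2C_\phi\,\epsilon^{-1/2}$. Well beyond the latter size, proxy-gradient descent is suboptimal under every deterministic learning-rate rule, with or without momentum.

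## 4 From the Floor to Learnability

We now pass from one shift to a stream of length $T$. Following Zhou et al., a family of streams is *$(\epsilon,\rho)$-learnable* if some algorithm achieves $\frac1T\sum_t\mathbb P(\ell_t(\theta_t)>\epsilon)\le\rho$ on each of them.

**Theorem 4.1 (Critical Spacing of Shifts).** Fix $\rho\in(0,1/2)$. Consider streams made of segments of length $M$, each governed by a pair in $\mathcal C_0$. Suppose gradients are exact and shift times are announced. The family is not $(\epsilon,\rho)$-learnable if $M\le c\,\epsilon^{-1/9}$, for a constant $c>0$. It is $(\epsilon,\rho)$-learnable once $M$ exceeds a threshold of order $\tilde O(\epsilon^{-1/9})$. For $\mathcal G$, both statements hold with $\epsilon^{-1/3}$ and no logarithms.

**Remark 4.2 (A Limit That More Data Cannot Remove).** The negative statement holds for every batch size, and also when shift times are hidden. Overcoming it requires more gradient evaluations per step, other feedback, or further structure.

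## 5 Related Work

### 5.1 Test-Time Adaptation

Sun et al. (2020) show that correlated proxy and task gradients yield a one-step improvement. Zhou et al. (2026) introduce the framework used here, and their two-point argument gives our $\bar\sigma^2/\epsilon$ terms. Jhawar & Wang (2026) study when unlabeled evidence cannot identify the right adaptation. In our instances, unlimited queries would locate a task minimizer.

### 5.2 Optimization with Biased Gradients

Bottou et al. (2018) obtain linear convergence for noiseless aligned directions when, in addition, $\|\nabla\psi\|=O(\|\nabla\ell\|)$. Demidovich et al. (2023) drop this condition, and their analysis gives $\tilde O(1/\epsilon)$ on $\mathcal G$. The other earlier bounds in Table 1 follow from (1) and standard methods for making gradients small (Nesterov, 2004, 2012). For directly observed PL functions, the lower bound is logarithmic in $1/\epsilon$ (Yue et al., 2023). We know of no earlier polynomial lower bound for exact gradients of a smooth, perfectly aligned proxy.

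Our reduction starts from functions whose gradients are hard to make small. We take one from Carmon et al. (2020). Lemma A.4 is a variant of known lower bounds for linear systems (Braverman et al., 2020; Dereziński et al., 2026), and the latter paper also uses a partly revealed Haar matrix. We include a proof because we need a particular normalization.

### 5.3 Numerical Integration and Slow Manifolds

Hiding random signs in small bumps is Bakhvalov's (1959) method for integration. Heinrich & Milla (2008) determine the randomized complexity of initial value problems. In those problems the integral or the initial point is prescribed. A TTA algorithm may approach any task minimizer, so our construction must hide an integral at all of them at once. Formula (4) below is the classical Lyapunov–Perron integral for a slow manifold. Gear et al. (2005) give algorithms for projecting onto such manifolds.

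## 6 Conclusion

We determined the recovery time that remains when sampling noise disappears. It is $\tilde\Theta(\min\{\lambda^{-1/2},\epsilon^{-1/9}\})$ for convex proxies and $\Theta(\epsilon^{-1/3})$ for general ones.

**Future work and limitations.** Our upper bounds assume regularity on all of $\mathbb R^d$, rather than on a ball containing the iterates. Theorem 3.5(a) and (b) concern exact gradients only. For $\mathcal W_\nu$, the exponents match only as $\nu\to0$. For $\mathcal W_\nu\cap\mathcal G$ with large $\nu$, we only place the exponent in $[1/4,1/3]$. The dimension in Theorem 3.1(a) and (b) grows as $\epsilon\to0$. All results are worst-case, and we report no experiments.

## Appendix A. Proof of Theorem 3.1

We start from a function $F(x)$ whose gradient is hard to make small, and add one coordinate $y$. The task minimizers will form a thin valley around a hidden graph over $x$. In this appendix, $O(\cdot)$ and $\asymp$ hide only absolute constants.

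### A.1 Constructing the Hard Instance

Let $F\in C^\infty(\mathbb R^d)$, $s_0>0$ and $a\in(0,1]$. Let $c$ be a small absolute constant and let $n\ge1/c$. The constants hidden in this subsection do not depend on $c$. Define
$$s(x)=\sqrt{s_0^2+\|\nabla F(x)\|^2},\qquad h=s/n,\qquad w=ah/n,$$
and assume that everywhere
$$\|\nabla^2F\|\le1/8,\qquad\|\nabla^3F\|\le1/h.\tag{2}$$
Since $\nabla s=\nabla^2F\,\nabla F/s$, we have $\|\nabla s\|\le1/8$ and $\|\nabla^2s\|\le2/h$. Hence $\|\nabla\log s\|\le1/(8nh)$ and $\|\nabla^2\log s\|\le3/h^2$.

**The bumps.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and has compact support in $(-2,2)$. For signs $\omega_{kj}\in\{\pm1\}$ indexed by $k,j\in\mathbb Z$, put
$$b_{kj}=\chi(\log s-k)\,\chi(ne^{-2k}F-4j),\qquad m=h\sum_{k,j}\omega_{kj}b_{kj}.$$
Each point lies in the support of at most four bumps, and $e^k\asymp s$ on the support of $b_{kj}$. Differentiating gives
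$$m=O(h),\qquad\nabla m=O(1/s)\,\nabla F+O(1/n),\qquad\nabla^2m=O(1/h),\tag{3}$$
where the coefficient of $\nabla F$ is a scalar. In particular, $\nabla m=O(1)$.

**The hidden graph.** Let $X_t$ be the flow of $+\nabla F$, and set
$$\bar m(x)=\int_0^\infty e^{-t}\,m(X_t(x))\,dt.\tag{4}$$
By (2) and Grönwall's inequality,
$$e^{-t/8}\le \frac{h(X_t(x))}{h(x)}\le e^{t/8},\qquad \|DX_t\|\le e^{t/8},\qquad \|D^2X_t(x)\|\le \frac{te^{3t/8}}{h(x)}.$$
We may therefore differentiate (4) twice under the integral, which gives
$$\bar m=O(h),\quad\nabla\bar m=O(1),\quad\nabla^2\bar m=O(1/h),\quad\langle\nabla F,\nabla\bar m\rangle=\bar m-m.\tag{5}$$
The last identity is the derivative at $u=0$ of $\bar m(X_u(x))=e^u\int_u^\infty e^{-t}m(X_t(x))\,dt$.

**The losses.** For $\theta=(x,y)$, let $\kappa=\chi(y/(ah(x)))$ and define
$$P=ca\,y\,\kappa\,m,\qquad u=y-ca\,\kappa\,\bar m,$$
$$\psi=F(x)+\tfrac12y^2-P,\qquad\ell=\tfrac12\big(|u|-\kappa w\big)_+^2 .$$

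**Lemma A.1 (Admissibility).** If $c$ is small enough, the following hold for all signs.

(i) $\psi$ is $2$-smooth and $\nabla^2\psi\succeq\mathrm{diag}\big(\nabla^2F-\frac{a^2}2I,\ \frac12\big)$.

(ii) $\ell$ is $O(1)$-smooth, $\min\ell=0$, $\|\nabla\ell\|^2\ge\ell$, and $\langle\nabla\psi,\nabla\ell\rangle\ge\frac14\|\nabla\ell\|^2$.

(iii) If $\ell(x,y)\le\epsilon$, then $|y-ca\bar m(x)|\le2(w+\sqrt{2\epsilon})$.

(iv) $\ell(x,0)\le h^2$ and $\|\nabla P\|\le ah$. On $\{\ell=0\}$, we have $|y|\le ah$.

*Proof.* Terms containing $\kappa$ vanish outside the layer $|y|\le2ah$. Within the layer, $P=O(ca^2h^2)$, while $ca\kappa\bar m$ and $\kappa w$ are $O(cah)$. By (3), (5) and the bounds on $\log s$, each $x$-derivative multiplies these bounds by $O(1/h)$ and each $y$-derivative by $O(1/(ah))$, up to order two. We also have the sharper bound $\nabla_x\kappa=O(1/s)$.

The Hessian form of $P$ at a vector $(v_x,v_y)$ is thus $O(c)(a^2\|v_x\|^2+v_y^2)$. This proves (i). From (3) we also get
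$$\nabla_xP=cay\,(\kappa\nabla m+m\nabla_x\kappa)=O(c/n)\,\nabla F+O(cw).\tag{6}$$

Next, $\partial_yu=1+O(c)\ge1/2$, and $u$ vanishes at $y=ca\bar m(x)$. This proves (iii) and $\min\ell=0$. Part (iv) follows from the size bounds and from (iii) with $\epsilon=0$.

For (ii), let $z=|u|-\kappa w$. Outside the open set $\{z>0\}$, both $\ell$ and $\nabla\ell$ vanish. On this set $u\ne0$, and by the symmetry $(y,\omega)\mapsto(-y,-\omega)$ we may assume $u>0$. Then $z=y-\kappa(ca\bar m+w)$, so
$$\partial_yz=1+O(c),\qquad\nabla_xz=O(ca),\qquad z\nabla^2z=O(c).$$
Hence $\frac12\le\|\nabla z\|^2\le2$. The gradient $\nabla\ell=z\nabla z$ extends continuously by zero and has bounded derivative on $\{z>0\}$, so it is Lipschitz. Also $\|\nabla\ell\|^2\ge z^2/2=\ell$.

It remains to prove alignment. Using (5), $|\langle\nabla F,\nabla w\rangle|\le w/8$ and $\nabla_x\kappa=O(1/s)$, we find $\langle\nabla F,\nabla_xz\rangle=O(cah)$. Then (6) gives $\langle\nabla_xP,\nabla_xz\rangle=O(cw)$. There are two cases.

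If $|y|<ah$, then $\kappa=1$ nearby, and (5) gives
$$\langle\nabla\psi,\nabla z\rangle=(y-cam)-ca(\bar m-m)-\langle\nabla F,\nabla w\rangle+O(cw)\ge u-w=z.$$

If $|y|\ge ah$, then $u>0$ forces $y>0$, and every $O(cah)$ term is $O(cy)$. Both $z$ and $\langle\nabla\psi,\nabla z\rangle$ then equal $(1+O(c))y$.

In either case, $\langle\nabla\psi,\nabla\ell\rangle\ge z^2/2\ge\|\nabla\ell\|^2/4$. ∎

From now on $c$ is fixed.

### A.2 Hiding the Valley

Write $\bar m(x)=\sum_{k,j}\omega_{kj}I_{kj}(x)$, where
$$I_{kj}(x)=\int_0^\infty e^{-t}(hb_{kj})(X_t(x))\,dt\ge0.$$
These weights are summable and do not depend on the signs.

**Lemma A.2 (Many Signs Matter).** There is an absolute constant $C_1$ such that, for large $n$, the following holds. If $\|\nabla F(x)\|\ge s_0$, then at least $n/C_1$ weights satisfy $I_{kj}(x)\ge h(x)/(C_1n)$.

*Proof.* Let $k$ be an integer nearest to $\log s(x)$. For $t\in[0,1]$, we have $|\log s(X_t)-k|\le1$ and $\|\nabla F(X_t)\|\ge e^{-1/8}s(x)/\sqrt2$. The phase $ne^{-2k}F(X_t)$ therefore increases at rate $ne^{-2k}\|\nabla F(X_t)\|^2\asymp n$. It crosses $\Omega(n)$ intervals $[4j-1,4j+1]$ and spends time $\Omega(1/n)$ in each. During that time $b_{kj}=1$ and $e^{-t}h(X_t)\asymp h(x)$. ∎

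Call a random function $F$ *$(N,s_0)$-hard* if every randomized algorithm making at most $N$ queries to $(F,\nabla F,\nabla^2F\,\nabla F)$ outputs a point with $\|\nabla F\|\ge s_0$ with probability at least $3/4$.

**Lemma A.3 (Reduction).** There is an absolute $c_0>0$ such that the following holds for large $N$ and $n=8C_1N$. Let $F$ be $(N,s_0)$-hard and satisfy (2), and draw the signs independently and uniformly. If
$$\epsilon\le c_0\,a^2s_0^2/N^3,$$
then any point $(\hat x,\hat y)$ computed from at most $N$ exact queries to $\nabla\psi$ has $\ell(\hat x,\hat y)>\epsilon$ with probability at least $1/2$.

*Proof.* Given the signs, one query to $(F,\nabla F,\nabla^2F\,\nabla F)$ answers one query to $\nabla\psi$. An algorithm can draw the signs itself, so $\mathbb P(\|\nabla F(\hat x)\|<s_0)\le1/4$.

With each query, reveal the at most four signs whose bumps contain the query point in their support. Condition on $F$, on the algorithm's randomness and on the revealed signs. This fixes $(\hat x,\hat y)$. The other signs remain independent and uniform, because each query depends only on signs revealed earlier.

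Suppose $\|\nabla F(\hat x)\|\ge s_0$. By Lemma A.2, at least $n/C_1-4N=4N$ unrevealed signs have weight at least $I=h(\hat x)/(C_1n)$. Condition on all signs except $4N$ of these.

The Littlewood–Offord inequality (Erdős, 1945) states that a uniformly signed sum of $K$ numbers, each at least $I$, falls in any open interval of length $2I$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le K^{-1/2}$. By Lemma A.1(iii), success confines $\bar m(\hat x)$ to a fixed interval of length $\Lambda=4(w+\sqrt{2\epsilon})/(ca)$. Since $h\ge s_0/n$, success has conditional probability at most
$$\frac{1+\Lambda/I}{\sqrt{4N}}=O\Big(N^{-1/2}+\frac{N^{3/2}\sqrt\epsilon}{as_0}\Big)\le\frac14 .\qquad∎$$

Apply the lemma to $\theta_{N+1}$. Since $\delta<1/2$, every algorithm has $\tau>N$ on some instance of the construction.

### A.3 Convex Proxies

**Lemma A.4 (A Hard Quadratic).** For large $N$, there are $a\asymp1/N$, $s_0\asymp1/N^2$ and an $(N,s_0)$-hard random quadratic $F$ with $a^2I\preceq\nabla^2F\preceq I/8$ and a minimizer of norm $O(1)$.

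*Proof.* Let $Q$ be a Haar orthogonal $d\times d$ matrix. Below, $o(1)$ denotes convergence to zero in probability as $d\to\infty$, uniformly over algorithms.

Consider $k$ adaptive products with $Q$ or $Q^\top$. After orthogonalization, and after replacing redundant queries by new ones, they reveal orthonormal vectors $p_1,\dots,p_k$ and their images $q_j=Qp_j$. Put $E_{ij}=\langle p_i,q_j\rangle$, so that $\|E\|\le1$.

If product $j$ uses $Q$, then $q_j$ is conditionally uniform on the unit sphere orthogonal to $q_1,\dots,q_{j-1}$. Hence $E_{ij}=o(1)$ for all $i\le j$. If it uses $Q^\top$, then likewise $E_{ji}=o(1)$ for all $i\le j$. Replace these entries by zero to obtain $E'$. Each leading block of $E'$ has a zero last row or a zero last column. By induction its characteristic polynomial is a monomial, so $E'$ is nilpotent.

Haagerup & de la Harpe (1992) prove that $(E')^k=0$ implies $|\langle v,E'v\rangle|\le\|E'\|\cos\frac\pi{k+1}\,\|v\|^2$. With $H=I-(Q+Q^\top)/2$, we obtain
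$$\langle x,Hx\rangle\ge\Big(\frac2{(k+1)^2}-o(1)\Big)\|x\|^2\quad\text{for }x\in\mathrm{span}(p_1,\dots,p_k).\tag{7}$$

For the particular queries $e_1,Qe_1,Q^2e_1,\dots$, the matrix $E'$ is strictly lower triangular. Thus $\langle e_1,Q^je_1\rangle=(E^j)_{11}=o(1)$ for $1\le j<k$. Since $k$ is arbitrary, the spectral measure of $Q$ at $e_1$ converges to the uniform law on the circle.

Let $a=c_2/N$ for a small constant $c_2$, and set
$$A=a^2I+H/32,\qquad F(x)=\tfrac12\langle x,Ax\rangle-a^{3/2}\langle e_1,x\rangle.$$
For $j=1,2$,
$$\langle e_1,A^{-j}e_1\rangle\to\frac1{2\pi}\int_{-\pi}^{\pi}\Big(a^2+\frac{1-\cos t}{32}\Big)^{-j}dt\asymp a^{1-2j}.$$
With probability tending to one, the minimizer $x^*=a^{3/2}A^{-1}e_1$ therefore satisfies $2c_3\le\|x^*\|=O(1)$ and $\langle x^*,Ax^*\rangle=O(a^2)$. The constants here, including $c_3>0$, do not depend on $c_2$. Condition on this event and put $s_0=c_3a^2$.

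If $\|\nabla F(x)\|<s_0$, then $\|x-x^*\|\le c_3$ and $\langle x-x^*,A(x-x^*)\rangle\le c_3^2a^2$. Hence $\|x\|\ge c_3$ and $\langle x,Hx\rangle=O(a^2)\|x\|^2$.

Each oracle query costs four products with $Q$ or $Q^\top$, and one more product places the output in the span in (7). For small $c_2$, an output with $\|\nabla F\|<s_0$ contradicts (7) with $k=4N+1$, except on an event of vanishing probability. Take $d$ large. ∎

Apply the construction to this $F$, which satisfies (2). The proxy is $a^2/2$-strongly convex by Lemma A.1(i). By part (iv), $\|\nabla\psi(x^*,0)\|\le as_0/n$, so the minimizer of $\psi$ is within $2s_0/(an)\le1$ of $(x^*,0)$. Also $\ell(0)\le h(0)^2\le1$.

The pair thus lies in $\mathcal C_\lambda$ when $N$ is at most a small multiple of $\lambda^{-1/2}$. Since $a^2s_0^2/N^3\asymp N^{-9}$, Lemma A.3 applies when $N$ is also at most a small multiple of $\epsilon^{-1/9}$. If these conditions allow no large $N$, the claim follows from $\tau\ge1$. This proves the floor in (a).

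### A.4 Weakly Convex Proxies

We use the following result of Carmon et al. (2020, the construction for Theorem 2). For every $K$ there is a random smooth function $f$, in large dimension, with $\|\nabla f\|\le C\sqrt K$ and with second and third derivatives bounded by $C$, an absolute constant. Put $\hat f=f+\|\cdot\|^2/10$. With probability at least $3/4$, the first $K$ iterates of any randomized algorithm that observes $\hat f$ and all its derivatives satisfy $\|\nabla\hat f\|>1/2$.

Take $K=N+1$, $a^2=\min\{\nu,1\}$ and $r_0=5(C+1)$. Let $\varphi$ be smooth and convex, equal to $t^2/10$ on $[0,r_0]$ and affine beyond $r_0+1$. Define
$$F(x)=c_4a^2\big[K^{-1}f(\sqrt Kx)+\varphi(\|x\|)\big],\qquad s_0=\frac{c_4a^2}{2\sqrt K},$$
with $c_4$ small enough that $\|\nabla^2F\|\le a^2/8$.

For $\|x\|\le r_0$, the bracket has gradient $K^{-1/2}\nabla\hat f(\sqrt Kx)$. For $\|x\|\ge r_0$, its radial derivative is at least $1$. Hence $F$ is $(N,s_0)$-hard. Since $s=O(1)$ and $\|\nabla^3F\|=O(\sqrt N)$, condition (2) holds for large $N$.

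By Lemma A.1, $\nabla^2\psi\succeq-\nu I$ and $\ell(0)\le1$. The proxy is coercive because $F$ is coercive and $P$ is bounded. At any of its critical points, (1) and Lemma A.1(iv) give $|y|\le1$ and $\|\nabla F\|\le s/n$. The latter forces $\|\nabla F\|<s_0$, so $\|x\|<r_0$. The pair therefore lies in $\mathcal W_\nu$, and by part (iv) also in $\mathcal G$. Since $a^2s_0^2/N^3\asymp a^6N^{-4}$, Lemma A.3 proves the floor in (b).

### A.5 General Proxies and the Noise Term

Take $F(x)=x$ on $\mathbb R$ and $a=s_0=1$. This function is $(N,1)$-hard for every $N$, and the pair lies in $\mathcal G$ by Lemma A.1(iv). Lemma A.3 gives $\Omega(\epsilon^{-1/3})$.

For a deterministic algorithm, run $N$ exact queries with all signs equal to $+1$, then flip every unrevealed sign. The output does not change. All weights are nonnegative, so by Lemma A.2 the value $\bar m(\hat x)$ drops by at least $8Nh/(C_1n)=h/C_1^2$. By Lemma A.1(iii), success on both instances requires
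$$ch/C_1^2\le4(h/n+\sqrt{2\epsilon}).$$
As $h=\sqrt2/n$, this forces $\epsilon=\Omega(N^{-2})$ for large $N$.

Finally, take $\ell=\psi=\frac12(\theta\pm2\sqrt\epsilon)^2$ with Gaussian oracle noise of variance $\bar\sigma^2$. Both instances belong to all three classes, and their success sets are disjoint. After $N$ queries, the transcripts have KL divergence $8N\epsilon/\bar\sigma^2$. By Pinsker's inequality, recovery on both requires $N\ge(1-2\delta)^2\bar\sigma^2/(4\epsilon)$. The larger of two lower bounds is at least half their sum, which completes the proof of Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.5

Write $g=\nabla\psi$. Constants $C$ may now depend on the fixed parameters. Smoothness and nonnegativity give $\|\nabla\ell\|^2\le2L\ell$, and hence
$$\ell(\theta+v)\le2\ell(\theta)+L\|v\|^2.\tag{8}$$

### B.1 Key Lemmas

For $\eta\le1/L$, let $\Delta(\theta)=\max_{0\le t\le\eta}\|g(\Phi_t\theta)-g(\theta)\|$. By Grönwall's inequality, $\Delta(\theta)\le2L\eta\|g(\theta)\|$ and $\Delta$ is $4L$-Lipschitz.

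**Lemma B.1 (One Step).** For a randomized midpoint step from $\theta$, the error $\xi=\theta^+-\Phi_\eta\theta$ satisfies
$$\|\mathbb E\xi\|\le L\eta^2(\Delta+\bar\sigma),\qquad\mathbb E\|\xi\|^2\le4\eta^2(\Delta+\bar\sigma)^2.$$
Moreover, $\mathbb E\|\theta'-\Phi_{U\eta}\theta\|^2\le\eta^2(\Delta+\bar\sigma)^2$.

*Proof.* The last claim follows from $\theta'-\Phi_{U\eta}\theta=\int_0^{U\eta}(g(\Phi_t\theta)-\hat g(\theta))\,dt$. Since $\Phi_\eta\theta=\theta-\eta\,\mathbb Eg(\Phi_{U\eta}\theta)$,
$$-\xi/\eta=[\hat g(\theta')-g(\theta')]+[g(\theta')-g(\Phi_{U\eta}\theta)]+[g(\Phi_{U\eta}\theta)-\mathbb Eg(\Phi_{U\eta}\theta)].$$
The first and third terms are centered, with $L^2$ norms at most $\bar\sigma$ and $\Delta$. The second has $L^2$ norm at most $L\eta(\Delta+\bar\sigma)$. ∎

**Lemma B.2 (Following a Trajectory).** Let $\bar\sigma=0$ and let $\psi+\frac\nu2\|\cdot\|^2$ be convex, with $\nu\ge0$. Let $\vartheta(t)$ be a trajectory of $\Phi$. Suppose $N\ge L^2S^2$, and let $z_0,\dots,z_N$ be successive randomized midpoint iterates with $\eta=S/N$. Then
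$$\mathbb E\|z_N-\vartheta(S)\|^2\le Ce^{2\nu S}\Big(\|z_0-\vartheta(0)\|^2+\eta^3\int_0^S\|\ddot\vartheta\|^2dt\Big).$$

*Proof.* Put $e_k=\|z_k-\vartheta(k\eta)\|$. The map $\Phi_\eta$ is $e^{\nu\eta}$-Lipschitz, so Lemma B.1 gives
$$\begin{aligned}\mathbb E[e_{k+1}^2\mid z_k]&\le e^{2\nu\eta}e_k^2+2e^{\nu\eta}e_kL\eta^2\Delta(z_k)+4\eta^2\Delta(z_k)^2\\&\le e^{2\nu\eta}(1+L^2\eta^2)e_k^2+5\eta^2\Delta(z_k)^2.\end{aligned}$$
The velocity $\dot\vartheta=-g(\vartheta)$ is locally Lipschitz. By Cauchy–Schwarz,
$$\Delta(z_k)^2\le32L^2e_k^2+2\eta\int_{k\eta}^{(k+1)\eta}\|\ddot\vartheta\|^2dt.$$
Substitute this and iterate, using $NL^2\eta^2\le1$. ∎

For convex $\psi$, cocoercivity states that $\|g(p)-g(q)\|^2\le L\langle g(p)-g(q),p-q\rangle$. Applied to nearby points of a trajectory, it gives $\|\ddot\vartheta\|^2\le-\frac L2\frac d{dt}\|\dot\vartheta\|^2$ almost everywhere. Thus $\|g\|$ is nonincreasing along the flow, and
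$$\int_0^S\|\ddot\vartheta\|^2dt\le\frac L2\big(\|g(\vartheta(0))\|^2-\|g(\vartheta(S))\|^2\big).\tag{9}$$

We need a starting point that makes the right side small. Let $J_R\theta=\arg\min_z\{\psi(z)+\|z-\theta\|^2/(2R)\}$ be the proximal step of size $R$, so that $\theta-J_R\theta=R\,g(J_R\theta)$. Define the *deficit*
$$D_R(\theta)=\|g(\theta)\|^2-\|g(J_R\theta)\|^2.$$
Monotonicity of $g$ gives $\langle g(\theta)-g(J_R\theta),g(J_R\theta)\rangle\ge0$, so $D_R\ge0$.

**Lemma B.3 (One Long Step Controls Shorter Ones).** Let $\psi$ be convex. Suppose $\tilde\theta$ is reached from $\theta$ by the flow in time at most $R/4$, or by proximal steps of total size at most $R/4$. Then
$$\|g(\theta)\|^2-\|g(\tilde\theta)\|^2\le\tfrac43D_R(\theta).$$

*Proof.* Put $\bar g=g(J_R\theta)$ and $D=D_R(\theta)$. Let $W$ be the maximum of $\|g-\bar g\|$ over the points visited. Take a visited point $p$ at elapsed time $t\le R/4$, and let $v=g(p)-\bar g$.

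For both kinds of path, $p-J_R\theta=(R-t)\bar g-e$ with $\|e\|\le tW$. Monotonicity gives $\langle v,(R-t)\bar g-e\rangle\ge0$, so $\langle v,\bar g\rangle\ge-\|v\|W/3$. Since $\|g\|$ does not increase along the path,
$$D\ge\|g(p)\|^2-\|\bar g\|^2\ge\|v\|^2-\tfrac23\|v\|W.$$
Choosing $p$ with $\|v\|=W$ shows that $W^2\le3D$. At $p=\tilde\theta$, the right side is at least $-W^2/9\ge-D/3$. The claim follows. ∎

### B.2 Proof of Part (a)

The accelerated gradient method (Nesterov, 2004) minimizes a function with condition number $K$ to distance $\varepsilon$ in $O(\sqrt K\log(K/\varepsilon))$ queries, starting from a bounded distance. Applied to $\psi$, together with (1), it gives $\tilde O(\lambda^{-1/2})$ when $\lambda\ge\epsilon^{2/9}$. It remains to prove $\tilde O(\epsilon^{-1/9})$ for convex $\psi$.

Let $N$ be large and $S=5\gamma^{-1}\log N$. We first describe a search with exact proximal steps.

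**The search.** Set $R_0=N^2$ and $p_0=J_{R_0}\theta_1$. Proximal steps do not increase the distance to a minimizer, so $\|g(p_0)\|\le2r/N^2$ and $D_{R_0}(p_0)\le4r^2/N^4$. While $R_i>32S$, put
$$R_{i+1}=\max\Big\{\frac{R_i^2}{8N^2},\,4S\Big\}\le\frac{R_i}8,\qquad k_i=\Big\lfloor\frac{R_i}{4R_{i+1}}\Big\rfloor\ge\frac{R_i}{8R_{i+1}}.$$
Take $k_i$ proximal steps of size $R_{i+1}$ from $p_i$. Let $p_{i+1}$ be the starting point of the step with the smallest deficit. The deficits telescope, so Lemma B.3 gives
$$D_{R_{i+1}}(p_{i+1})\le\frac{4}{3k_i}D_{R_i}(p_i)\le11\,\frac{R_{i+1}}{R_i}\,D_{R_i}(p_i).\tag{10}$$

The quantity $8N^2/R_i$ is squared at every level except possibly the last. The search therefore stops at a level $I\le\log_2\log_2N+O(1)$, with $4S\le R_I\le32S$. Iterating (10),
$$D_{R_I}(p_I)\le11^I\,\frac{R_I}{N^2}\cdot\frac{4r^2}{N^4}\le\frac{C\log^5N}{N^6}.\tag{11}$$

**Cost and accuracy.** Compute each proximal step to accuracy $N^{-20}$ by the accelerated method. A step of size $R$ costs $O(\sqrt R\log N)$ queries. Since $k_i\sqrt{R_{i+1}}\le N$, the search uses $O(N\log N\log\log N)$ queries.

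There are at most $N^2$ proximal steps, and each exact step is nonexpansive. Every computed point is thus within $N^{-18}$ of the exact point obtained from the same index choices. Computed deficits are accurate to $O(N^{-18})$. This adds $O(N^{-18})$ to (10), so (11) still holds for the exact points determined by the algorithm's choices.

**Integration.** Let $\vartheta(t)=\Phi_tp_I$. Since $S\le R_I/4$, Lemma B.3, (9) and (11) give
$$\int_0^S\|\ddot\vartheta\|^2dt\le CN^{-6}\log^5N.$$
By (1), $\ell(\vartheta(S))\le CN^{-10}$. Run $N$ randomized midpoint steps of size $S/N$ from the computed approximation of $p_I$. Lemma B.2 and (8) yield
$$\mathbb E\,\ell(z_N)\le CN^{-9}\log^8N.$$
Deploy $z_N$ from then on. By Markov's inequality, $N=\tilde O(\epsilon^{-1/9})$ suffices. ∎

### B.3 Proof of Part (b)

We have $\psi(\theta_1)-\min\psi\le Lr^2/2$. Among $N$ gradient descent iterates with step $1/L$, some point $p$ therefore has $\|g(p)\|^2\le L^2r^2/N$.

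Let $\vartheta(t)=\Phi_tp$ and $S=\frac3{2\gamma}\log N$. By (1), $\ell(\vartheta(S))\le CN^{-4}$. Weak convexity gives $\|\ddot\vartheta(t)\|\le L\|\dot\vartheta(t)\|\le Le^{\nu t}\|g(p)\|$. Run $N$ randomized midpoint steps of size $S/N$ from $p$. Lemma B.2 and (8) give
$$\mathbb E\,\ell(z_N)\le Ce^{4\nu S}S^4N^{-4}\le CN^{-4+6\nu/\gamma}\log^4N.$$
Deploy $z_N$ from then on and apply Markov's inequality. ∎

### B.4 Proof of Part (c)

The PL inequality implies $\mathrm{dist}(\theta,\{\ell=0\})^2\le2\ell(\theta)/\mu$ (Karimi et al., 2016). On $\mathcal G$, this gives $\|g\|^2\le C(1+\ell)$ and $\Delta^2\le C\eta^2(1+\ell)$.

For a step with error $\xi=\theta^+-\Phi_\eta\theta$, smoothness and Young's inequality give
$$\mathbb E\,\ell(\theta^+)\le(1+\gamma\eta)\,\ell(\Phi_\eta\theta)+\frac{L}{2\gamma\eta}\|\mathbb E\xi\|^2+\frac L2\,\mathbb E\|\xi\|^2.$$
For midpoint steps, use Lemma B.1. For plain steps, use $\|\mathbb E\xi\|\le\eta\Delta$ and $\mathbb E\|\xi\|^2\le\eta^2(\Delta+\bar\sigma)^2$. Together with (1), for $\eta$ below a constant,
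$$\mathbb E\,\ell(\theta^+)\le(1-\gamma\eta/2)\,\ell(\theta)+C(\eta^{q+1}+\eta^2\bar\sigma^2),$$
where $q=3$ for midpoint steps and $q=2$ for plain steps.

Index the steps by $j\ge j_0$ for a large constant $j_0$, and take $\eta_j=8/(\gamma j)$. The expected risk $e_j$ before step $j$ satisfies $e_{j_0}\le1$ and
$$e_{j+1}\le(1-4/j)\,e_j+C(j^{-q-1}+\bar\sigma^2j^{-2}).$$
Since $(1-3/j)j^{-p}\le(j+1)^{-p}$ for $1\le p\le3$, induction gives $e_j\le C'(j^{-q}+\bar\sigma^2/j)$. By (8) and the last claim of Lemma B.1, the deployed midpoints obey the same bound up to a constant. Markov's inequality at each time completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

**Realization as a stream.** Given hard pairs $(\ell_i,\psi_i)$ for $i=1,\dots,K$, subtract constants so that $\psi_i(0)=0$. Add the pre-shift pair $\ell_0=\psi_0=\frac12\|\theta\|^2$, for which $\theta_1$ is optimal. Take inputs in $\{0,\dots,K\}\subset\mathbb R$ with a constant label, and let the losses on input $i$ be $\ell_i$ and $\psi_i$. In segment $i$, the data distribution is the point mass at $i$.

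On the ball of radius $r$, all values and gradients are bounded by a constant, so they are Lipschitz in the input. Each shift has Wasserstein size $1$. Batches are deterministic, so the mixing coefficients vanish and every batch size gives exact gradients.

**Impossibility.** Let $N\asymp\epsilon^{-1/9}$ be as in Appendix A.3, or $N\asymp\epsilon^{-1/3}$ as in Appendix A.5, and suppose $M\le N$. Draw the pairs independently from the corresponding hard distribution. Earlier segments are independent of the current pair, so they act as internal randomness. Every deployed point is computed from fewer than $N$ queries to the current proxy. By Lemma A.3, it has risk above $\epsilon$ with probability at least $1/2$. Averaging over time shows that some stream has violation rate at least $1/2>\rho$.

**Achievability.** At each shift, restart from $\theta_1$ and run the algorithm of Theorem 3.5 with $\delta=\rho/2$. The violation rate is at most $\rho/2+\tau/M$, which is at most $\rho$ once $M\ge2\tau/\rho$. ∎
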